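# PAC-Bayesian Domain Adaptation Bounds with Fourth-Root Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds for unsupervised domain adaptation charge a posterior about $\sqrt{\mathrm{KL}/m}$, where $m$ is the number of unlabeled target examples. We show that a learner can pay only $O\big((1+\mathrm{KL})^{1/4}\sqrt{\ln(m/\delta)/m}\big)$. Source risk, divergence and adaptability all keep coefficient one, and the constant does not depend on the number of classes. The guarantee is never worse than the best value of the multiclass bound of Sicilia et al. (2022). Our learner refits a randomly perturbed posterior after seeing the unlabeled point it must classify. We also prove that every learner which commits to a single Gibbs predictor must pay $\Omega(\sqrt{\mathrm{KL}/m})$ in the worst case. Lastly, we extend the bound to arbitrary bounded losses on a finite label space.

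## 1 Introduction

Many algorithms for unsupervised domain adaptation minimize the observable part of an adaptation bound, namely source risk plus an empirical divergence (Ben-David et al., 2010; Zhang et al., 2019). This objective depends on the target sample, so its minimizer can overfit, and the bound needs a complexity term. Sicilia et al. (2022) gave the first PAC-Bayesian bound of this kind for multiclass learners. Their complexity term is non-uniform, but it is the same term one pays in supervised learning. Making it smaller than $\epsilon$ takes about $\mathrm{KL}/\epsilon^2$ target examples.

In this paper, we reduce that number to $\sqrt{\mathrm{KL}}/\epsilon^2$, up to a logarithm (Thm. 2). The saving comes from a feature that supervised learning lacks. Since the target sample has no labels, a test point carries the same kind of information as a training point. The learner can therefore add it to the sample before choosing a posterior. The difficulty is to turn this symmetry into a high-probability bound at rate $m^{-1/2}$ without inflating the other terms.

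We do so in two steps. First, we perturb the objective so that the predictions of its minimizer are stable in the sum-of-squares sense. Second, we prove a concentration inequality that needs only this weak form of stability. We then show that no analysis of a fixed Gibbs predictor can match the result (Thm. 3), and we extend it beyond 01-loss (Cor. 1). Our contribution is theoretical: the constants are large, and the gain is in the order of growth.

## 2 Background

### 2.1 Notation and Assumptions

Let $\mathcal Y$ be finite with $|\mathcal Y|\ge2$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. For a distribution $\mathbb D$ on $\mathcal X\times\mathcal Y$ and a distribution $\mathbb Q$ on $\mathcal H$, write
$$\mathbf R_{\mathbb D}(h)=\Pr_{\mathbb D}(h(X)\ne Y),\qquad \mathbf R_{\mathbb D}(\mathbb Q)=\mathbf E_{H\sim\mathbb Q}\,\mathbf R_{\mathbb D}(H).$$
Samples are identified with their empirical distributions. The learner sees a labeled source sample $S$ and the features $T_X$ of an independent target sample $T\sim\mathbb T^m$. Our upper bounds hold conditionally on $S$. The prior $\mathbb P$ may depend on $S$ but not on $T$, and $\mathrm{KL}(\mathbb Q)$ abbreviates $\mathrm{KL}(\mathbb Q\|\mathbb P)$. We assume measurability throughout.

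The class $h\Delta\mathcal H$ consists of the functions $1[h\ne h']$ with $h'\in\mathcal H$, and $\mathcal H\Delta\mathcal H$ is the union of these classes over $h$. The divergence and the sample-dependent adaptability are
$$\mathbf d_{\mathcal C}(S_X,T_X)=\sup_{\varphi\in\mathcal C}|\mathbf E_{S_X}\varphi-\mathbf E_{T_X}\varphi|,\qquad \tilde\lambda_{S,T}=\min_{\eta\in\mathcal H}\{\mathbf R_S(\eta)+\mathbf R_T(\eta)\}.$$

A *query-dependent Gibbs predictor* assigns a distribution $\hat{\mathbb Q}_x$ on $\mathcal H$ to each $x$. It predicts $H(x)$ with $H\sim\hat{\mathbb Q}_x$, and $\mathbf R_{\mathbb T}(\hat{\mathbb Q})$ is its probability of error on a fresh example. It handles one query at a time and uses no target labels.

### 2.2 Some Existing Adaptation Bounds

Our starting point is the following result.

**Theorem 1** (Sicilia et al., 2022, Thm. 2). *Let $\mathcal C_h$ be $h\Delta\mathcal H$ or $\mathcal H\Delta\mathcal H$. With probability at least $1-\delta$, every $\mathbb Q$ satisfies*
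$$\mathbf R_{\mathbb T}(\mathbb Q)\le\tilde\lambda_{S,T}+\mathbf R_S(\mathbb Q)+\mathbf E_{H\sim\mathbb Q}[\mathbf d_{\mathcal C_H}(S_X,T_X)]+\varepsilon_0(\mathbb Q),$$
*where*
$$\varepsilon_0(\mathbb Q)=\sqrt{\frac{\mathrm{KL}(\mathbb Q)+\ln(2\sqrt m/\delta)}{2m}}.$$

**Square-Root Complexity.** The term $\varepsilon_0$ comes from the supervised bound of Maurer (2004), so it would remain valid even if $\mathbb Q$ were fitted to the target labels. The binary PAC-Bayesian bounds of Germain et al. (2020) also rest on supervised inequalities. Localized discrepancies (Zhang et al., 2020) and their $f$-divergence versions (Wang and Mao, 2024) give faster rates when the risks and the discrepancy are near zero. Otherwise, they too pay the square root of a capacity over $m$.

**Query-Independent Predictors.** These results concern a hypothesis or posterior chosen before the test point arrives. So does the bound of Rosenfeld and Garg (2023), which avoids a capacity term by using holdout data and an assumption on a trained critic. Section 3.3 shows that committing to one posterior has a cost.

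### 2.3 Other Related Works

Predicting against the worst plausible labeling of an unlabeled sample appears in Balsubramani and Freund (2015) and Kalai and Kanade (2021). Adding the query to the sample is the leave-one-out device of Haussler et al. (1994).

Aden-Ali et al. (2023) and Dughmi et al. (2024) turn leave-one-out guarantees into high-probability ones by averaging over $k$ held-out points. Away from zero risk, this costs order $k^{-1/2}$. In our setting, dropping $k$ points can also move the empirical divergence by $k/m$. That route therefore gives a remainder of order $m^{-1/3}$, however small the KL is. Our term is smaller than this for KL up to about $m^{2/3}$.

Stabilizing an optimizer by a random linear term is familiar from online learning (Kalai and Vempala, 2005; Abernethy et al., 2014). Our noise density is the one commonly used with the van Trees inequality (Gill and Levit, 1995). Kale et al. (2011) bound the variance of cross-validation under mean-square stability. The exponential bounds of Bousquet and Elisseeff (2002) and Abou-Moustafa and Szepesvári (2017) use uniform or higher-moment stability. Our concentration proof conditions on the failure event, following Marton (1986). It then uses the entropy chain rule for exchangeable variables, as in Gavalakis and Kontoyiannis (2021).

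## 3 Proposed Bounds

We state the main bound, describe the predictor, and then give the lower bound and the extension to other losses. All proofs are in Appendix A.

### 3.1 A Fourth-Root Adaptation Bound for Multiclass Learners

To cover several divergences at once, fix a penalty $c:\mathcal H\to[0,\infty]$ that is not identically infinite. It may depend on $S$ but not on $T$. For an unlabeled sample $U=(x_1,\dots,x_N)$, define
$$\mathbf B_U(\mathbb Q)=\sup_{\eta\in\mathcal H}\Big\{\frac1N\sum_{i=1}^N\Pr_{H\sim\mathbb Q}\big(H(x_i)\ne\eta(x_i)\big)-c(\eta)\Big\},\qquad \lambda_c=\inf_{\eta\in\mathcal H}\{c(\eta)+\mathbf R_T(\eta)\}.\tag{1}$$

**Theorem 2.** *Fix $\mathbb P$, $c$, $m\ge8$ and $\delta\in(0,1)$, and let*
$$\varepsilon_1(\mathbb Q)=169\,\big(1+\mathrm{KL}(\mathbb Q)\big)^{1/4}\sqrt{\frac{\ln(4m^3/\delta)}{m}}.$$
*There is a query-dependent Gibbs predictor $\hat{\mathbb Q}$, computed from $(S,T_X)$, such that with probability at least $1-\delta$, for all $\mathbb Q$ on $\mathcal H$,*
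$$\mathbf R_{\mathbb T}(\mathbb Q)\le\lambda_c+\mathbf B_{T_X}(\mathbb Q)+\varepsilon_0(\mathbb Q),\tag{2}$$
$$\mathbf R_{\mathbb T}(\hat{\mathbb Q})\le\lambda_c+\mathbf B_{T_X}(\mathbb Q)+\min\{\varepsilon_0(\mathbb Q),\varepsilon_1(\mathbb Q)\}.\tag{3}$$
*In particular, for $c=\mathbf R_S$ and either choice of $\mathcal C_h$,*
$$\mathbf R_{\mathbb T}(\hat{\mathbb Q})\le\tilde\lambda_{S,T}+\mathbf R_S(\mathbb Q)+\mathbf E_{H\sim\mathbb Q}[\mathbf d_{\mathcal C_H}(S_X,T_X)]+\min\{\varepsilon_0(\mathbb Q),\varepsilon_1(\mathbb Q)\}.\tag{4}$$

**Comparison to Thm. 1.** Eq. (2) is an elementary sharpening that contains Thm. 1. The main result is Eq. (3). Its special case (4) has the same adaptability, source risk and empirical divergence as Thm. 1, at the same confidence and with no further assumption. Its complexity term is never larger, and it has smaller order once $\mathrm{KL}\gg\ln^2(m/\delta)$. For example, when $\mathrm{KL}=\sqrt m$ and $\delta$ is fixed, the term falls from order $m^{-1/4}$ to order $m^{-3/8}\sqrt{\ln m}$. The posterior $\mathbb Q$ on the right may depend on the data, and the learner need not know its KL in advance.

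**Comparison to Localized Bounds.** Take $c=\mathbf R_S$ on $\{\eta:\mathbf R_S(\eta)\le r\}$ and $c=\infty$ elsewhere. Then $\lambda_c=\tilde\lambda_{S,T}$ whenever $\tilde\lambda_{S,T}\le r$. By the triangle inequality, Eq. (4) then holds with the one-sided divergence over this smaller class, which is the localized disparity discrepancy of Zhang et al. (2020). The fourth root can thus be combined with localization.

### 3.2 Constructing the Predictor

Fix a complexity level $K\ge1$ and a noise level $\sigma>0$.

**Perturbed Posterior.** For $U=(x_1,\dots,x_N)$, collect the predictions of $\mathbb Q$ in the array
$$q^U_{iy}(\mathbb Q)=\Pr_{H\sim\mathbb Q}(H(x_i)=y).$$
Let $\zeta\in\mathbb R^{N\times\mathcal Y}$ have independent entries with density $\cos^2(\pi t/2)$ on $[-1,1]$. Define
$$\psi_U(\omega)=\max_{\mathrm{KL}(\mathbb Q)\le K}\big\{\langle\omega,q^U(\mathbb Q)\rangle-N\,\mathbf B_U(\mathbb Q)\big\},\qquad \bar q^U=\mathbf E\,\nabla\psi_U(\sigma\zeta).\tag{5}$$
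In words, we minimize a noisy version of $\mathbf B_U$ and average the resulting predictions over the noise. Lemma 3 shows that $\bar q^U$ is the array of some posterior $\mathbb Q_U$.

**Prediction.** Given a query $x$, delete $k$ uniformly random points of $T_X$ and append $x$, obtaining $U$. Predict $H(x)$ with $H\sim\mathbb Q_U$. We call this predictor $\hat{\mathbb Q}^K$.

**Origin of the Fourth Root.** Up to logarithms, the noise raises the objective by $\sigma\sqrt{K/m}$. In return, the target risk exceeds the average risk on the subsamples by only $1/(\sigma\sqrt m)$. This holds already for $k\approx\sqrt m$, so the deletions cost only about $1/\sqrt m$. Choosing $\sigma\approx K^{-1/4}$ balances the two main costs. Finally, $\lambda_c$ does not depend on $K$, so the learner can choose $K$ by comparing observable quantities.

### 3.3 A Lower Bound for Fixed Gibbs Predictors

The next result explains why the left side of Eq. (4) cannot be the risk of an ordinary posterior.

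**Theorem 3.** *Let $d\ge1300$ and $m\ge10d$ be integers. There are a class $\mathcal H$ with $\ln|\mathcal H|\le d$, a source distribution, and three targets with a common feature marginal and zero adaptability, such that:*

1. *Every $\mathbb Q$ on $\mathcal H$ has risk at least $0.35$ on one of the targets.*
2. *With probability at least $1-4e^{-d/320}$,*
$$\min_{h\in\mathcal H}\{\mathbf R_S(h)+\mathbf d_{h\Delta\mathcal H}(S_X,T_X)\}\le0.35-\tfrac1{26}\sqrt{d/m}.$$

*Consequently, for every possibly randomized learner $(S,T_X)\mapsto\mathbb Q^*$ that returns a distribution on $\mathcal H$, there is a target on which, with probability at least $1/4$,*
$$\mathbf R_{\mathbb T}(\mathbb Q^*)\ge\tilde\lambda_{S,T}+\min_{h\in\mathcal H}\{\mathbf R_S(h)+\mathbf d_{h\Delta\mathcal H}(S_X,T_X)\}+\tfrac1{26}\sqrt{d/m}.$$

Under the uniform prior, every posterior here has $\mathrm{KL}\le d$. So the exponent in Thm. 1 is optimal for fixed Gibbs predictors.

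The example also separates Thm. 2 from bounds built on other divergences. Consider any valid bound of the form "adaptability plus an observable quantity" for a hypothesis or posterior on $\mathcal H$. By item 1, it is at least $0.35$ with probability at least $1-3\delta$. On the event in item 2, Eq. (4) gives at most $0.35-\sqrt{d/m}/52$, once $d$ exceeds a sufficiently large constant times $\ln^2(m/\delta)$.

### 3.4 Beyond 01-Loss

Sicilia et al. (2022) ask for PAC-Bayesian adaptation bounds under general bounded losses. Our argument gives one for finite label spaces, without assuming symmetry or a triangle inequality.

**Corollary 1.** *Let risks be measured by any loss $\ell:\mathcal Y^2\to[0,1]$, and replace the $i$-th summand in Eq. (1) by*
$$\max_{y\in\mathcal Y}\big\{\mathbf E_{H\sim\mathbb Q}\,\ell(H(x_i),y)-\ell(\eta(x_i),y)\big\}.$$
*Then Eqs. (2) and (3) hold with $|\mathcal Y|\,\varepsilon_1$ in place of $\varepsilon_1$.*

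For 01-loss, the new summand equals the old one.

## 4 Conclusion

We showed that an adaptation learner can compete with every posterior while paying only the fourth root of its KL divergence. No learner restricted to a fixed Gibbs predictor can do this. Two questions remain open.

**The Optimal Exponent.** Thm. 3 does not apply to query-dependent predictors, and we do not claim that $1/4$ is the best exponent for them.

**Computation and Constants.** Our predictor requires new optimization for each query, and its objective contains a supremum over $\mathcal H$. We give no efficient implementation. The constants would also have to be reduced before $\varepsilon_1$ is useful at practical sample sizes.

## A Proofs

### A.1 Theorem 2

#### A.1.1 Notation

We write $Z_{\le t}=(Z_1,\dots,Z_t)$, $Z_A=(Z_i)_{i\in A}$, and $z_{-i}$ for a tuple with its $i$-th entry removed. We use two standard inequalities:

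- the change of measure $\mathbf E_{\mathbb Q}f\le\mathrm{KL}(\mathbb Q)+\ln\mathbf E_{\mathbb P}e^f$;
- the Hellinger bound $\int(\sqrt f-\sqrt{f'})^2\le\mathrm{KL}(f\|f')$ for densities $f,f'$.

#### A.1.2 Lemmas

Lemma 1 is elementary, and Lemma 2 is Maurer's bound. Lemma 3 gives the accuracy and stability of the perturbed posterior. Lemma 4, which is the main technical step, turns that stability into concentration.

**Lemma 1.** *For every $\mathbb Q$:*

1. *If a labeled sample $V$ has features $U$, then $\mathbf R_V(\mathbb Q)\le\mathbf R_V(\eta)+c(\eta)+\mathbf B_U(\mathbb Q)$ for every $\eta\in\mathcal H$.*
2. *If $U$ results from deleting $j<m$ points of $T_X$, then $\mathbf B_U(\mathbb Q)\le\mathbf B_{T_X}(\mathbb Q)+j/m$.*
3. *If $c=\mathbf R_S$, then $\mathbf B_{T_X}(\mathbb Q)\le\mathbf R_S(\mathbb Q)+\mathbf E_{H\sim\mathbb Q}[\mathbf d_{\mathcal C_H}(S_X,T_X)]$.*

*Proof.* Item 1 follows by averaging $1[h(x)\ne y]\le1[\eta(x)\ne y]+1[h(x)\ne\eta(x)]$. Item 2 holds because deleting $j$ of $m$ numbers in $[0,1]$ changes their mean by at most $j/m$. For item 3, all $h,\eta\in\mathcal H$ satisfy
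$$\Pr_{T_X}(h\ne\eta)\le\Pr_{S_X}(h\ne\eta)+\mathbf d_{\mathcal C_h}(S_X,T_X)\le\mathbf R_S(h)+\mathbf R_S(\eta)+\mathbf d_{\mathcal C_h}(S_X,T_X).$$
Average over $h\sim\mathbb Q$, subtract $\mathbf R_S(\eta)$, and take the supremum over $\eta$. ∎

**Lemma 2** (Maurer, 2004). *The probability that some $\mathbb Q$ has $\mathbf R_{\mathbb T}(\mathbb Q)>\mathbf R_T(\mathbb Q)+\varepsilon_0(\mathbb Q)$ is at most $\delta$ if $m\ge8$, and at most $3\delta/4$ if $m\ge100$.*

*Proof.* Let $\mathrm{kl}$ be the Bernoulli relative entropy. For any $[0,1]$-valued loss, any $h$ and $m\ge2$, Maurer's Thm. 1 states that
$$\mathbf E\,e^{m\,\mathrm{kl}(\mathbf R_T(h)\|\mathbf R_{\mathbb T}(h))}\le M_m:=e^{1/(12m)}\sqrt{\pi m/2}+2.$$
By Markov's inequality, the $\mathbb P$-average of this exponential exceeds $2\sqrt m/\delta$ with probability at most $\delta M_m/(2\sqrt m)$. Outside that event, change of measure, convexity and Pinsker's inequality give the bound for all $\mathbb Q$. Finally, $M_m\le2\sqrt m$ for $m\ge8$, and $M_m\le1.5\sqrt m$ for $m\ge100$. ∎

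**Lemma 3.** *The array $\bar q^U$ in Eq. (5) is well defined, and it equals $q^U(\mathbb Q_U)$ for some $\mathbb Q_U$ with $\mathrm{KL}(\mathbb Q_U)\le K$. Permuting $U$ permutes the rows of $\bar q^U$. Moreover:*

1. *$\mathbf B_U(\mathbb Q_U)\le\min_{\mathrm{KL}(\mathbb Q)\le K}\mathbf B_U(\mathbb Q)+\sigma\sqrt{2K/N}$.*
2. *If $U$ and $U'$ differ in one entry, then $\sum_{i,y}(\bar q^U_{iy}-\bar q^{U'}_{iy})^2\le\pi^2(1/\sigma+2)^2$.*

*Proof.* Partition $\mathcal H$ into finitely many cells according to $(h(x_1),\dots,h(x_N))$. The array $q^U(\mathbb Q)$ is a linear function of the cell masses of $\mathbb Q$. For given masses, the KL is smallest when $\mathbb Q$ is proportional to $\mathbb P$ on each cell. It then equals the KL between the mass vectors. Hence
$$\mathcal K=\{q^U(\mathbb Q):\mathrm{KL}(\mathbb Q)\le K\}$$
is nonempty, compact and convex. Also, $\mathbf B_U$ is a convex Lipschitz function of the array.

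It follows that the maximum in Eq. (5) is attained, and that $\psi_U$ is convex and Lipschitz. Every maximizing array is a subgradient of $\psi_U$. So for almost every $\omega$, the maximizing array is unique and equals $\nabla\psi_U(\omega)$. Thus $\bar q^U\in\mathcal K$. The permutation property holds because the entries of $\zeta$ are i.i.d.

*Item 1.* For fixed $h$, the sum $\sum_i\zeta_{i,h(x_i)}$ has $N$ independent centered terms in $[-1,1]$. Change of measure, Jensen's inequality and Hoeffding's lemma give
$$\mathbf E\max_{q\in\mathcal K}\langle\zeta,q\rangle\le\inf_{\theta>0}\{K/\theta+\theta N/2\}=\sqrt{2NK}.$$
The array $q_\zeta=\nabla\psi_U(\sigma\zeta)$ is a maximizer, so every fixed $q\in\mathcal K$ satisfies
$$N\mathbf B_U(q_\zeta)\le N\mathbf B_U(q)+\sigma\langle\zeta,q_\zeta-q\rangle.$$
Take expectations, and use $\mathbf E\zeta=0$ and the convexity of $\mathbf B_U$.

*Item 2.* The noise density vanishes at $\pm1$, so integration by parts gives
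$$\bar q^U_{iy}=\frac\pi\sigma\,\mathbf E\big[\tan(\pi\zeta_{iy}/2)\,\psi_U(\sigma\zeta)\big].$$
The variables $\tan(\pi\zeta_{iy}/2)$ are independent and centered, with second moment $\int_{-1}^1\sin^2(\pi t/2)\,dt=1$. They are therefore orthonormal.

For each $\mathbb Q$, changing one entry of $U$ changes $N\mathbf B_U(\mathbb Q)$ by at most $1$ and $\langle\sigma\zeta,q^U(\mathbb Q)\rangle$ by at most $2\sigma$. The constraint on $\mathbb Q$ does not involve $U$, so $|\psi_U(\sigma\zeta)-\psi_{U'}(\sigma\zeta)|\le1+2\sigma$. Bessel's inequality, applied to this difference, proves item 2. ∎

**Lemma 4.** *Let $m\ge100$, $\delta\in(0,1)$, $u=\ln(m^2/\delta)$ and $D\ge1$. Let $k$ be an integer with $u\sqrt m\le k\le m/2$, and put $s=m-k$. Suppose $F:\mathcal Z^s\times\mathcal Z\to[0,1]$ is symmetric in its first $s$ arguments, and that for all $z_1,\dots,z_s,w,w'$,*
$$\sum_{i=1}^s\big[F(z_{-i},w;z_i)-F(z_{-i},w';z_i)\big]^2\le D.\tag{6}$$
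*For $Z_1,\dots,Z_m$ i.i.d. from $\tau$, define*
$$\mathcal R=\operatorname*{avg}_{|A|=s}\int F(Z_A;z)\,\tau(dz),\qquad\mathcal L=\operatorname*{avg}_{|A|=s,\ i\notin A}F(Z_A;Z_i).$$
*Then $\mathcal R\le\mathcal L+21u\sqrt{D/m}$ with probability at least $1-\delta$.*

*Proof.* Suppose the failure event has probability greater than $\delta$. Let $\mu$ be the law of the sample conditioned on it. The event is symmetric, so $\mu$ is exchangeable. Its density $g$ with respect to $\tau^m$ is at most $1/\delta$. We obtain a contradiction by proving
$$\mathbf E_\mu[\mathcal R-\mathcal L]\le21u\sqrt{D/m}.$$
All integrals below are against $\tau$ or its powers. Note that $u\ge9$.

*Step 1: entropy estimates.* Under $\mu$, let

- $g_t$ be the density of $Z_{\le t}$;
- $p_t$ be the conditional density of $Z_{t+1}$ given $Z_{\le t}$;
- $P_t$ be the conditional density of $(Z_{t+1},Z_{t+2})$ given $Z_{\le t}$.

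By exchangeability, both marginals of $P_t$ equal $p_t$. Put $\kappa_t=\int p_t\ln p_t$ and $a_t=\mathbf E_\mu\kappa_t$. The chain rule gives $\sum_{t=0}^{m-1}a_t=\mathrm{KL}(\mu\|\tau^m)\le u$ and
$$I_t:=\mathbf E_\mu\mathrm{KL}(P_t\|p_t\otimes p_t)=a_{t+1}-a_t.$$
So $a_t$ is nondecreasing, and
$$a_t\le\frac u{m-t},\qquad\sum_{t=0}^{m-2}(m-1-t)I_t\le u,\qquad\sum_{t<s}I_t\le\frac uk.\tag{7}$$

Given $Z_{\le t}$, the remaining $m-t$ points have joint density at most $1/(\delta g_t)$ and common marginal $p_t$. Relative entropy with respect to a product measure is superadditive, so $(m-t)\kappa_t\le\ln(1/(\delta g_t))$. Put $\rho_t^2=\int(\sqrt{p_t}-1)^2\le\kappa_t$. Since $\mu(g_t<m^{-2})\le m^{-2}$,
$$\mu\big(\rho_t^2>u/(m-t)\big)\le m^{-2}.\tag{8}$$

*Step 2: partial averages of $F$.* Let $W_1,W_2,\dots$ be fresh i.i.d. draws from $\tau$. For $\mathbf z\in\mathcal Z^t$ with $t\le s$, put
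$$\Phi_t(\mathbf z;z)=\mathbf EF(\mathbf z,W_1,\dots,W_{s-t};z).$$
For $t<s$, write $j=s-t$ and
$$J_t(\mathbf z;w,z)=\Phi_{t+1}(\mathbf z,w;z)-\Phi_t(\mathbf z;z),\qquad v_t(\mathbf z;z)=\int J_t(\mathbf z;w,z)^2\,\tau(dw).$$
Then $|J_t|\le1$, and $J_t$ integrates to zero in $w$. We claim that, for all values of the arguments,
$$\sum_{i=1}^{t+1}J_t(z_{-i};w,z_i)^2\le D,\qquad\sum_{i=1}^{t+1}v_t(z_{-i};z_i)\le\frac D2,\tag{9}$$
$$\int J_t(\mathbf z;w,z)^2\,\tau(dz)\le\frac Dj,\qquad v_t(\mathbf z;z)\le\frac1{4j},\tag{10}$$
$$v_t(\mathbf z;z)\le\mathbf E\,v_{t+l}(\mathbf z,W_1,\dots,W_l;z)\qquad(0\le l<j).\tag{11}$$

For (9), apply (6) to $(z_1,\dots,z_{t+1},W_1,\dots,W_{j-1})$ and keep the first $t+1$ summands. Jensen's inequality gives
$$\sum_{i=1}^{t+1}\big[\Phi_{t+1}(z_{-i},w;z_i)-\Phi_{t+1}(z_{-i},w';z_i)\big]^2\le D.$$
Jensen's inequality in $w'$ gives the first bound. Integrating over both $w$ and $w'$ gives the second.

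For the first bound in (10), apply (6) to $(\mathbf z,W_1,\dots,W_j)$. The last $j$ summands have equal expectations, so each expectation is at most $D/j$. In one such summand, apply Jensen's inequality to $w'$ and to the $j-1$ fresh points that are not the test argument.

For the second bound in (10), note that $F(\mathbf z,W_1,\dots,W_j;z)$ has variance at most $1/4$. Its centered conditional expectations given each single $W_l$ are its projections onto $j$ orthogonal subspaces. Each has variance $v_t(\mathbf z;z)$.

Finally, symmetry gives $J_t(\mathbf z;w,z)=\mathbf EJ_{t+l}(\mathbf z,W_1,\dots,W_l;w,z)$. So (11) follows from Jensen's inequality.

*Step 3: a telescoping identity.* From now on, an omitted first argument is $Z_{\le t}$. Define
$$e_t=\mathbf E_\mu\int(1-p_t(z))\,\Phi_t(z)\,\tau(dz).$$
By exchangeability, $e_s=\mathbf E_\mu[\mathcal R-\mathcal L]$. Let $t_0=\lfloor m/2\rfloor$. Pinsker's inequality and (7) give
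$$|e_{t_0}|\le\sqrt{a_{t_0}/2}\le\sqrt{u/m}.\tag{12}$$
All sums over $t$ below run over $t_0\le t<s$. They have at most $m/2$ terms, and each term has $t+1\ge m/2$.

We have
$$e_{t+1}=\mathbf E_\mu\iint[p_t(w)-P_t(w,z)]\,\Phi_{t+1}(Z_{\le t},w;z).$$
Since the second marginal of $P_t$ is $p_t$, the same expression with $\Phi_t(z)$ in place of $\Phi_{t+1}$ equals $e_t$. Subtracting, and using that $J_t$ integrates to zero in $w$, gives
$$e_{t+1}-e_t=\alpha_t-\mathbf E_\mu\beta_t,$$
where
$$\alpha_t=\mathbf E_\mu\iint(p_t\otimes p_t-P_t)J_t,\qquad\beta_t=\iint(p_t(w)-1)(p_t(z)-1)J_t(w,z).$$

*Step 4: the terms $\alpha_t$.* For $f,f'\ge0$,
$$|f-f'|\le2\sqrt f\,\big|\sqrt f-\sqrt{f'}\big|+\big(\sqrt f-\sqrt{f'}\big)^2.$$
Take $f=P_t$ and $f'=p_t\otimes p_t$. Cauchy–Schwarz and the Hellinger bound give
$$|\alpha_t|\le2\sqrt{I_t\;\mathbf E_\mu J_t(Z_{t+1},Z_{t+2})^2}+I_t.$$
Given $Z_{t+1}$, the points $Z_1,\dots,Z_t,Z_{t+2}$ are exchangeable. By (9), the expectation under the root is at most $D/(t+1)\le2D/m$. By (7) and Cauchy–Schwarz, $\sum_t\sqrt{I_t}\le\sqrt{u(1+\ln m)}\le u$. Hence
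$$\sum_t|\alpha_t|\le2u\sqrt{2D/m}+u/k.\tag{13}$$

*Step 5: the size of $J_t$.* Let $\gamma_t^2=\iint J_t^2=\int v_t(z)\,\tau(dz)$. We need a bound on its mean and a bound on its tail.

Pointwise, $1\le2p_t+2(\sqrt{p_t}-1)^2$. Together with (7), (9), (10) and exchangeability, this gives
$$\mathbf E_\mu\gamma_t^2\le2\,\mathbf E_\mu v_t(Z_{t+1})+\frac{a_t}{2j}\le\frac{2D}m+\frac u{2kj}.\tag{14}$$

For the tail bound, suppose $j>k$ and work under $\tau^m$. Put $b=\lceil j/2\rceil$. For $i\le t+b$, let
$$\xi_i=v_{t+b-1}\big((Z_{\le t+b})_{-i};Z_i\big).$$
These variables are exchangeable. By (9), their sum is at most $D/2$. By (10), each lies in $[0,1/(2j)]$, because $s-(t+b-1)\ge j/2$. By (11),
$$b\gamma_t^2\le\mathbf E\Big[\sum_{i=t+1}^{t+b}\xi_i\,\Big|\,Z_{\le t}\Big].$$
Maclaurin's inequality says that the average product of $b$ entries with distinct indices from a nonnegative list is at most the $b$-th power of the list's mean. Combining it with Jensen's inequality, exchangeability, and $e^x\le1+2x$ on $[0,1]$, we get
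$$\mathbf Ee^{2jb\gamma_t^2}\le\mathbf E\prod_{i=t+1}^{t+b}e^{2j\xi_i}\le\mathbf E\Big(\frac1{t+b}\sum_{i=1}^{t+b}e^{2j\xi_i}\Big)^b\le\Big(1+\frac{4jD}m\Big)^b\le e^{4jbD/m}.$$
Now $2jb\ge k^2$ and $g\le1/\delta$. So Markov's inequality gives
$$\mu\Big(\gamma_t^2>\frac{2D}m+\frac u{k^2}\Big)\le\frac{e^{-u}}\delta=m^{-2}\qquad(j>k).\tag{15}$$

*Step 6: the terms $\beta_t$.* Write $p_t-1=2r+r^2$, where $r=\sqrt{p_t}-1$ has $L^2$-norm $\rho_t$. Expand $\beta_t$ into four integrals. Cauchy–Schwarz and (10) give
$$|\beta_t|\le4\rho_t^2\gamma_t+2\rho_t^3\sqrt{D/j}+\rho_t^3/\sqrt j+\rho_t^4\le4\rho_t^2\gamma_t+3\rho_t^3\sqrt{D/j}+\rho_t^4.\tag{16}$$
Let $\Omega_t$ be the event that neither the exception in (8) nor, when $j>k$, the exception in (15) occurs. Since $|\beta_t|\le4$ always, the complements of the $\Omega_t$ contribute at most $4/m$ to $\sum_t\mathbf E_\mu|\beta_t|$.

On $\Omega_t$ we have $\rho_t^2\le u/(k+j)$. Comparison with integrals gives
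$$\sum_{j\ge1}(k+j)^{-3/2}j^{-1/2}\le\frac2k,\qquad\sum_{j\ge1}(k+j)^{-2}\le\frac1k.$$
So the last two terms on the right of (16) contribute at most $(6u^{3/2}\sqrt D+u^2)/k$.

For the first term, we use (14) when $j\le k$:
$$\sum_{t:\,j\le k}\mathbf E_\mu[1_{\Omega_t}\rho_t^2\gamma_t]\le\frac uk\sum_{j=1}^k\Big(\sqrt{\tfrac{2D}m}+\sqrt{\tfrac u{2kj}}\Big)\le u\sqrt{\tfrac{2D}m}+\frac{\sqrt2\,u^{3/2}}k.$$
When $j>k$, we use the bound on $\gamma_t$ that holds on $\Omega_t$:
$$\sum_{t:\,j>k}\mathbf E_\mu[1_{\Omega_t}\rho_t^2\gamma_t]\le\Big(\sqrt{\tfrac{2D}m}+\frac{\sqrt u}k\Big)\sum_ta_t\le u\sqrt{\tfrac{2D}m}+\frac{u^{3/2}}k.$$

*Step 7: summing up.* Combining (12), (13) and Step 6 gives
$$e_s\le\sqrt{\frac um}+10\sqrt2\,u\sqrt{\frac Dm}+\frac{u+16u^{3/2}\sqrt D+u^2}k+\frac4m.$$
Recall that $u\ge9$, $m\ge100$, $D\ge1$ and $k\ge u\sqrt m$. The four terms are therefore at most $0.34$, $14.15$, $6.45$ and $0.05$ times $u\sqrt{D/m}$. These constants sum to less than $21$, which is the desired contradiction. ∎

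#### A.1.3 Proof

Put $u=\ln(4m^3/\delta)$ and
$$\varepsilon_2(\mathbb Q)=\frac{28\,\mathrm{KL}(\mathbb Q)^{1/4}\sqrt u+141u}{\sqrt m}.$$
If $\mathrm{KL}\ge u^2$, then $\varepsilon_2\le\varepsilon_1$. If $\mathrm{KL}\le u^2$, then $\varepsilon_0^2\le(\sqrt{\mathrm{KL}}+1)u/(2m)\le\varepsilon_1^2$. So it suffices to prove (3) with $\varepsilon_2$ in place of $\varepsilon_1$.

Lemma 1(1) gives $0\le\mathbf R_T(\mathbb Q)\le\lambda_c+\mathbf B_{T_X}(\mathbb Q)$. Hence (2) holds outside the failure event of Lemma 2. It also follows that any claimed bound with remainder at least $1$ is trivially true.

Let $\mathbb Q_0$ minimize $\mathbf B_{T_X}+\varepsilon_0$. It exists by the reduction to cells in the proof of Lemma 3. If $141u\ge\sqrt m$, then $\varepsilon_2\ge1$, and $\hat{\mathbb Q}=\mathbb Q_0$ suffices. So assume $141u<\sqrt m$. Then $m\ge100$, $u\ge9$, and $k=\lceil u\sqrt m\,\rceil$ is at most $m/2$. Put $s=m-k$ and $N=s+1$.

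*One complexity level.* Fix $K\ge1$ and take $\sigma=\sqrt{33u}\,K^{-1/4}$. For labeled points $z_i=(x_i,y_i)$ and $z=(x,y)$, define
$$F(z_1,\dots,z_s;z)=1-\bar q^{(x_1,\dots,x_s,x)}_{Ny}.$$
By the permutation property in Lemma 3, $F$ is symmetric in its first $s$ arguments. If $w$ has feature $x_w$, the same property gives
$$F(z_{-i},w;z_i)=1-\bar q^{(x_1,\dots,x_s,x_w)}_{iy_i}.$$
So Lemma 3(2) gives (6) with $\sqrt D=\pi(1/\sigma+2)$.

Apply Lemma 4 with $\tau=\mathbb T$ and failure probability $\delta/(4m)$, which matches our $u$. By construction, $\mathcal R=\mathbf R_{\mathbb T}(\hat{\mathbb Q}^K)$. Grouping the pairs $(A,i)$ by $A\cup\{i\}$ shows that $\mathcal L$ is the average of $\mathbf R_V(\mathbb Q_{V_X})$ over all subsamples $V$ of $T$ of size $N$. For each $\eta$, the average of $\mathbf R_V(\eta)$ over these subsamples is $\mathbf R_T(\eta)$. Lemmas 1(1), 3(1) and 1(2), followed by an infimum over $\eta$, give
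$$\mathcal L\le\lambda_c+\min_{\mathrm{KL}(\mathbb Q)\le K}\mathbf B_{T_X}(\mathbb Q)+\frac{k-1}m+\sigma\sqrt{\frac{2K}N}.$$
Since $N\ge m/2$ and $21\pi<66$, the total remainder is
$$\frac{k-1}m+\sigma\sqrt{\frac{2K}N}+21u\sqrt{\frac Dm}\le\frac{2\sigma\sqrt K+66u/\sigma+133u}{\sqrt m}\le\frac{23K^{1/4}\sqrt u+133u}{\sqrt m}.\tag{17}$$
Thus, with probability at least $1-\delta/(4m)$, we have $\mathbf R_{\mathbb T}(\hat{\mathbb Q}^K)\le\lambda_c+G_K$, where
$$G_K=\min_{\mathrm{KL}(\mathbb Q)\le K}\mathbf B_{T_X}(\mathbb Q)+\frac{23K^{1/4}\sqrt u+133u}{\sqrt m}.$$

*Choosing the level.* Give the score $G_K$ to $\hat{\mathbb Q}^K$ for each of the $m$ values $K\in\{1,2,4,\dots,2^{m-1}\}$. Give the score $\mathbf B_{T_X}(\mathbb Q_0)+\varepsilon_0(\mathbb Q_0)$ to $\mathbb Q_0$. All scores depend only on $(S,T_X)$. Let $\hat{\mathbb Q}$ be a candidate with the smallest score.

Except with probability $3\delta/4+m\cdot\delta/(4m)=\delta$, Eq. (2) holds and every candidate has risk at most $\lambda_c$ plus its score. On this event, fix any $\mathbb Q$. Comparison with $\mathbb Q_0$ gives the remainder $\varepsilon_0(\mathbb Q)$. For the remainder $\varepsilon_2(\mathbb Q)$, there are three cases.

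- If $\mathrm{KL}(\mathbb Q)\le1$, compare with $K=1$ and use $23\sqrt u\le8u$.
- If $1<\mathrm{KL}(\mathbb Q)\le2^{m-1}$, compare with a level $K\in[\mathrm{KL}(\mathbb Q),2\,\mathrm{KL}(\mathbb Q)]$ and use $23\cdot2^{1/4}<28$.
- If $\mathrm{KL}(\mathbb Q)>2^{m-1}\ge m^2$, then $\varepsilon_2(\mathbb Q)\ge1$.

This proves (3). Eq. (4) follows from Lemma 1(3). ∎

### A.2 Theorem 3

The construction has three possible labelings that the learner cannot tell apart. It also has many hypotheses lying between them, whose empirical divergences are too optimistic.

*Proof.* Use two labels, $0$ and $1$. The feature space has a point $x_0$, three anchors $x_1,x_2,x_3$, and $2d$ side points $(j,\pm)$ with $j\in[d]$. The class $\mathcal H$ consists of:

- the indicators $\eta_i$ of $\{x_i\}$, for $i=1,2,3$;
- the indicators $h_\nu$ of $\{(j,\nu_j):j\in[d]\}$, for $\nu\in\{\pm\}^d$.

Then $\ln|\mathcal H|=\ln(2^d+3)\le d$.

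The source is the point mass at $(x_0,0)$. The target marginal gives mass $0.3$ to each anchor and $1/(20d)$ to each side point. Target $\mathbb T_i$ is labeled by $\eta_i$. All source risks and the adaptability are zero, and
$$\mathbf d_{h\Delta\mathcal H}(S_X,T_X)=\max_{\eta\in\mathcal H}\Pr_{T_X}(h\ne\eta).$$

*Item 1.* Averaged over the three targets, each $\eta_i$ has risk $0.4$ and each $h_\nu$ has risk $0.35$. So every $\mathbb Q$ has average risk at least $0.35$.

*Item 2.* Let $N_{j,\pm}$ be the sample counts of the side points. Let $\nu$ select a less frequent point from each pair, and put $M=m^{-1}\sum_j\min(N_{j,+},N_{j,-})$.

The difference $\Delta=N_{j,+}-N_{j,-}$ is a sum of $m$ i.i.d. symmetric variables in $\{0,\pm1\}$. It has variance $v=m/(10d)\ge1$, and $\mathbf E\Delta^4\le v+3v^2\le4v^2$. Hölder's inequality gives
$$\mathbf E|\Delta|\ge(\mathbf E\Delta^2)^{3/2}(\mathbf E\Delta^4)^{-1/2}\ge\sqrt v/2.$$
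With $\epsilon=\frac18\sqrt{d/(10m)}$, it follows that
$$\mathbf EM=0.05-\frac d{2m}\mathbf E|\Delta|\le0.05-2\epsilon.$$

The disagreement $\Pr_{T_X}(h_\nu\ne\eta_i)$ is $M$ plus the frequency of $x_i$. It changes by at most $1/m$ when one sample point is replaced. By McDiarmid's inequality, it exceeds $0.35-\epsilon$ with probability at most $e^{-2m\epsilon^2}=e^{-d/320}$.

The disagreement of $h_\nu$ with any $h_{\nu'}$ is at most the total frequency of the side points. By Hoeffding's inequality, this exceeds $0.3$ with probability at most $e^{-0.08m}\le e^{-d/320}$. Since $\sqrt{d/m}/26\le\epsilon\le0.05$, a union bound over the four events proves item 2.

*The consequence.* The law of $(S,T_X,\mathbb Q^*)$ is the same under all three targets. By item 1, some $i$ has $\mathbf R_{\mathbb T_i}(\mathbb Q^*)\ge0.35$ with probability at least $1/3$. Item 2 fails with probability at most $4e^{-1300/320}<1/12$. So both events occur with probability at least $1/4$. ∎

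### A.3 Corollary 1

*Proof.* Repeat the proof of Thm. 2 with the array $q^U_{iy}(\mathbb Q)=1-\mathbf E_{H\sim\mathbb Q}\,\ell(H(x_i),y)$. The new $\mathbf B_U$ is again a convex Lipschitz function of the array. Lemma 1(1) holds because the maximum over $y$ includes the true label. Lemmas 2 and 4 already allow losses in $[0,1]$. Three estimates change.

- The summands of $\mathbf B_U$ lie in $[-1,1]$, so the cost in Lemma 1(2) doubles.
- For fixed $h$, the noise $\langle\zeta,q^U(h)\rangle$ has $N|\mathcal Y|$ independent centered terms in $[-1,1]$. So the cost in Lemma 3(1) grows by a factor of $\sqrt{|\mathcal Y|}$.
- Changing one entry of $U$ changes $\psi_U(\sigma\zeta)$ by at most $2+|\mathcal Y|\sigma\le|\mathcal Y|(1+2\sigma)$. So $\sqrt D$ grows by a factor of at most $|\mathcal Y|$.

Each term on the left of (17) therefore grows by a factor of at most $|\mathcal Y|$. Multiply the remainder in each score $G_K$ by $|\mathcal Y|$. The same selection argument then gives (3) with remainder $\min\{\varepsilon_0,|\mathcal Y|\varepsilon_2\}\le\min\{\varepsilon_0,|\mathcal Y|\varepsilon_1\}$. ∎
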